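# The Price of Unknown Intrinsic Scatter in Weighted Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted least squares (WLS) method of Akritas & Bershady (1996) estimates the intrinsic scatter and then treats the estimate as exact. We ask how much accuracy any slope estimator must give up because the scatter is unknown. The explanatory variable is assumed exact, and the response has normal measurement errors of known variance, independent of the scatter. The *price* of an estimator is the largest ratio, over designs and scatter distributions, of its mean squared error to the variance of the correctly weighted fit.

For every sample size $n\ge3$ and every list of error bars, we find the smallest price up to absolute constants in three cases: a) normal scatter, b) independent and identically distributed (i.i.d.) symmetric scatter of unknown shape, and c) independent scatter with only a common variance. In cases a) and c) the price is governed by an explicit logarithm, and we find the sharp leading constants, $0.428$ and $2$. For i.i.d. scatter that may be skewed we give upper and lower bounds, which do not match in general.

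Two examples are worked out. If the $i$th error variance is $i^\gamma$, the price of WLS is at least of order $n^{\gamma-1/2}$, while a new estimator has bounded price under i.i.d. scatter of any shape. Next, let $m$ objects, $2\le m<n/2$, have error variance $n^{-2}$ and let the rest have error variance 1. The number $m$ needed for a bounded price is 3 for normal scatter and of order $\log n$ for symmetric i.i.d. scatter. If skewness is allowed, its order lies between $\sqrt n$ and $\sqrt{n\log n}$.

## 1. Introduction

Astronomical scaling relations are often fitted to objects whose error bars differ widely, and which scatter about the relation by more than those error bars allow. Akritas & Bershady (1996; AB hereafter) gave two methods for such data. The first, BCES, is an unweighted moment correction. For a regressor with normal errors and an otherwise unrestricted population, Chen, Gu & Kwon (2025) show that no regular estimator improves on such a correction asymptotically.

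This paper concerns the second method, WLS, which applies when the explanatory variable is exact. It weights each object by the reciprocal of its error variance plus an estimate of the intrinsic variance. The same problem arises in random-effects meta-regression and in small-area estimation (Fay & Herriot 1979).

Many other estimates of the scatter are now in use. They include the moment estimate of DerSimonian & Laird (1986), the value that makes the reduced $\chi^2$ equal to one (Paule & Mandel 1982; Tremaine et al. 2002), restricted maximum likelihood (REML), and Bayesian estimates (Kelly 2007). The classical approximations for the cost of estimated weights (Kackar & Harville 1984; Prasad & Rao 1990) apply when the variance components are well determined. Kariya & Kurata (2004) give finite-sample bounds for particular estimators. Work on individually unknown variances (e.g. Compton & Schramm 2026) treats a different model.

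The closest study known to us is Rukhin (2014). He considers a mean under normal scatter and compares the excess variance of an estimator with that of the unweighted mean. We know of no earlier determination of the best possible ratio to the correctly weighted fit for a given list of error bars.

Logarithmic costs of adapting to an unknown *bias* are well known (Lepski 1990; Brown & Low 1996). The constant 2 appears in Tsybakov (1998) and, for a pair of estimators, in Armstrong, Kline & Sun (2025). Our Theorem 3 carries those ideas over to intrinsic scatter, and all our general lower bounds use their change-of-measure argument. The new feature here is that objects drawn from one population carry information about each other's offsets. This can reduce the logarithmic cost or remove it. Theorems 2, 4 and 5 say by how much.

Subsection 2.1 defines the model and the price. Subsection 2.2 examines existing estimators, and subsection 2.3 solves the problem for normal scatter. Section 3 drops normality. Section 4 contains the examples, and Section 5 discusses the scope of the results. The proofs are collected in the Appendix.

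## 2. Simple Regression with Estimated Weights

The scatter can be misjudged in two ways. An overestimate wastes the precise objects, and an underestimate trusts them too much. When the error bars are very unequal, even a rare overestimate can dominate the mean squared error. A good estimator must therefore demand strong evidence before it accepts a large scatter, and so it must sometimes overlook scatter that is present.

### 2.1 A Statistical Model

We observe
$$Y_i=\alpha+\beta x_i+e_i+\epsilon_i,\qquad i=1,\dots,n,\quad n\ge3. \tag{1}$$
The $x_i$ are known and not all equal. The measurement errors $\epsilon_i$ are $N(0,V_i)$, with known variances ordered so that $0<V_1\le\dots\le V_n$. The intrinsic offsets $e_i$ have mean zero and an unknown common variance $\tau\ge0$. All the $e_i$ and $\epsilon_i$ are independent. We consider four nested classes of scatter:

- **nor:** the $e_i$ are normal;
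- **sym:** they have one common distribution, symmetric about zero;
- **iid:** they have one common distribution;
- **ind:** nothing further is assumed.

A linear unbiased estimator of the slope is $a^TY$, with $\sum a_i=0$ and $\sum a_ix_i=1$. Its variance is $N(a)+\tau S(a)$, where $N(a)=\sum a_i^2V_i$ and $S(a)=\sum a_i^2$. Put
$$\Omega(t)=\min_a\{N(a)+tS(a)\}=\Big\{\min_c\sum_i\frac{(x_i-c)^2}{V_i+t}\Big\}^{-1}. \tag{2}$$
The minimizer $a(t)$ gives the slope $\hat\beta_t$ of the fit with weights $1/(V_i+t)$.

When $\tau$ is known, $\hat\beta_\tau$ is minimax under normal scatter. Hence $\Omega(\tau)$ is then the minimax risk in all four classes. We define the **price** of an estimator in a class as
$$\sup\ \frac{E(\hat\beta-\beta)^2}{\Omega(\tau)}. \tag{3}$$
The supremum is over the design $x$, the coefficients $\alpha,\beta$, and the scatter distributions in the class. The error bars are held fixed, and the estimator may use $x$ and $V$. The smallest possible prices satisfy
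$$1\le\rho_{\rm nor}\le\rho_{\rm sym}\le\rho_{\rm iid}\le\rho_{\rm ind}.$$

The answers involve
$$A_m=\Big(\sum_{i\ge m}V_i^{-1}\Big)^{-1},\qquad D_m=\Big(\sum_{i\ge m}V_i^{-2}\Big)^{-1/2},\qquad v=V_1+A_2 .$$
Roughly, $D_m$ is the smallest intrinsic variance that objects $m,\dots,n$ can detect, and $v$ is the smallest that can matter for a slope. Set
$$\ell_m=\log\Big(1+\frac{D_m}{v}\Big),\qquad \ell_*=\log\Big(1+\frac{D_2+A_3}{v}\Big). \tag{4}$$
In bounds, $c$ and $C$ denote positive constants, which are absolute unless subscripted. The symbol $\asymp$ means equality up to absolute constant factors.

### 2.2 The WLS Estimator and Its Relatives

Let $R_i$ be the ordinary least squares residuals. The estimator of AB is $\hat\beta_{\hat t}$ with
$$\hat t=\max\Big\{0,\ n^{-1}\sum R_i^2-n^{-1}\sum V_i\Big\}, \tag{5}$$
where we have replaced negative values by zero.

**Theorem 1.** *The following hold in all four classes.*

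*(a) If $V_n\le MV_{\lceil n/2\rceil}$ and $n\ge C_M$, the price of the AB estimator is at least $c_MV_n/(v\sqrt n)$.*

*(b) Let $V=(\eta,\eta,1)$ with $\eta\le1$. The price of $\hat\beta_{\hat t}$ is at least $c/\eta$ when $\hat t$ is the AB, DerSimonian–Laird, Paule–Mandel or REML estimate.*

### 2.3 Normal Scatter

A small change to REML removes this defect. Fix $0<\delta\le1/4$.

**Step 1.** For each $t\ge0$, compute $\Omega(t)$ and
$$\chi^2(t)=\min_{c,b}\sum_i\frac{(Y_i-c-bx_i)^2}{V_i+t}.$$

**Step 2.** Let $\hat t$ be the smallest minimizer over $t\ge0$ of
$$\chi^2(t)+\sum_i\log(V_i+t)+\log\sum_i(V_i+t)^{-1}+(1+2\delta)\log\Omega(t). \tag{6}$$

**Step 3.** Report $\hat\beta_{\hat t}$.

REML has the coefficient $-1$ in the last term of (6). Thus we maximize the restricted likelihood divided by $\Omega(t)^{1+\delta}$. Adjusted likelihoods have been used to keep the estimate away from zero (Li & Lahiri 2010). This one pulls it toward zero, by an amount that reflects what the slope stands to lose. Define
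$$c_*=2\max_{s>0}\frac{P(\chi^2_3\le s)}{s}\approx0.428 .$$

**Theorem 2.** *Under normal scatter, the price of this estimator is at most $(1+7\delta)c_*\ell_*+C_\delta$. Moreover,*
$$\rho_{\rm nor}\asymp1+\ell_*,$$
*and $\rho_{\rm nor}/\ell_*\to c_*$ as $\ell_*\to\infty$, uniformly in $n$ and $V$.*

In Theorem 1(b), a price of at least $c/\eta$ can therefore be reduced to $(c_*+o(1))\log(1/\eta)$, and no further. Also $\ell_*\le\log(1+2V_3/V_1)$. So the smallest price is bounded whenever the three best error bars are comparable, whatever the others may be.

## 3. Other Scatter Distributions

AB do not assume that the scatter is normal. Without normality, three precise objects that lie on a line say little about the offset of a fourth. The estimators below choose among a short list of weighted fits, following Lepski (1990) and Goldenshluger & Nemirovski (1997).

### 3.1 Only a Common Variance

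As $t$ runs from $0$ to $\infty$, $N(a(t))$ increases and $S(a(t))$ decreases to a positive limit. Let $a^{(0)},\dots,a^{(K)}$ be the points of this path at which $S$ has been halved $0,1,2,\dots$ times. Write $T_k$, $N_k$ and $S_k$ for the corresponding slope and the values of $N$ and $S$. For each $\tau$ there is an index $k^*$ with
$$N_{k^*}\le N(a(\tau)),\qquad S_{k^*}\le2S(a(\tau)). \tag{7}$$

Let $\theta^2=2\log\{3(K+1)V_n/v\}$. Start from $T_0$. For $k=1,\dots,K$ in turn, move the current value to the nearest point of the interval $T_k\pm\theta\sqrt{N_k}$.

**Theorem 3.** *In the class* ind, *this estimator has price at most $2\ell_n+C(1+\sqrt{\ell_n})$. Moreover,*
$$\rho_{\rm ind}\asymp1+\ell_n,$$
*and $\rho_{\rm ind}/\ell_n\to2$ as $\ell_n\to\infty$, uniformly in $n$ and $V$.*

### 3.2 A Common Distribution of Unknown Shape

When the offsets share one distribution, tests on the residuals can do much better.

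**Step 1.** Among the fits above that have the same value of $\lfloor\log_2N_k\rfloor$, keep only the last. Renumber the survivors $0,\dots,K$. For $k<K$ put
$$t_k=N_{k+1}/S_k,\qquad g_k=1+\log(1+t_k/v),\qquad r_k=4\sqrt{g_kN_{k+1}}.$$

**Step 2.** For each $k<K$, write $t=t_k$ and $a=a^{(k)}$, and put
$$w_i=\frac{t}{t+V_i},\qquad d=\sum w_i^2,\qquad q_i=a_i^2/S_k .$$
Form a list of pairs $(\omega,z)$. The first has $z=g_k$ and
$$\omega_i=\min\{w_i,\ \max(w_i^2,\ dq_i)\}. \tag{8}$$
The others have $\omega_i=1\{i\le m\}$ and $z=g_k+\log m$, for $m=2,\dots,n$. For each pair let
$$B=t\sum_i\omega_i+\Big(z\sum_i\omega_i^2V_i^2\Big)^{1/2}+z\max_i\omega_i(t+V_i).$$

**Step 3.** Let $I_k$ be the interval of slopes $b$ that lie within $r_k$ of both $T_k$ and $T_{k+1}$ and satisfy, for every pair in the list,
$$\min_c\sum_i\omega_i\{(Y_i-c-bx_i)^2-V_i\}\le34B. \tag{9}$$

**Step 4.** Let $\hat k$ be the smallest $k<K$ for which $I_k\cap\dots\cap I_{K-1}$ is nonempty, or $K$ if there is none. Report $T_{\hat k}$.

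**Theorem 4.** *For every list of error bars,*
$$\rho_{\rm sym}\asymp1+\max_{3\le m\le n}\frac{\ell_m}{m},$$
*and $T_{\hat k}$ attains this order.*

The factor $1/m$ has a simple meaning. It is roughly the chance that one influential object is displaced while the other $m-2$ precise objects show no scatter.

Skewed scatter can mislead in a second way. All the precise objects may sit at the mode of the distribution while the noisy ones average to its mean. To bound this effect, define
$$y_m=\frac{1+\log\{m(1+V_m/v)\}}{m},\qquad \Delta_m=\min_{j\ge m}V_j(\sqrt{y_j}+y_j),$$
$$H_m=\min\Big\{\sum_{i\le m}V_i^{-1},\ \sum_{i>m}V_i^{-1}\Big\},\qquad \Gamma=\max_{1\le m\le n}y_m+\sum_{m=1}^{n-1}\frac{H_m\Delta_{m+1}}{m^2}.$$

**Theorem 5.** *In the class* iid, *the price of the same estimator $T_{\hat k}$ is at most $C\,\Gamma$.*

No moment of the scatter beyond the second is needed in Theorems 3–5.

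## 4. Example Applications

### 4.1 Error Bars That Grow with Rank

Let $V_i=i^\gamma$ with $\gamma>0$. As an idealization, Euclidean number counts give $\gamma=2/3$ for source-limited magnitudes and $\gamma=4/3$ for background-limited ones.

Here $1\le v\le1+2^\gamma$. By Theorem 1(a), the AB estimator has price at least $c_\gamma n^{\gamma-1/2}$ for large $n$. On the other hand,
$$y_m\le C_\gamma\frac{\log 2m}{m},\qquad \Delta_{m+1}\le C_\gamma m^{\gamma-1/2}\sqrt{\log 2m},\qquad H_m\le C_\gamma m^{1-\gamma}\log 2m .$$
The sum in $\Gamma$ is therefore bounded. So $T_{\hat k}$ is within a factor $C_\gamma$ of the correctly weighted fit for every $n$, every design, and every i.i.d. scatter of finite variance.

### 4.2 A Few Precise Objects in a Noisy Survey

Let $V_1=\dots=V_m=n^{-2}$ and $V_{m+1}=\dots=V_n=1$, where $2\le m<n/2$. As $n\to\infty$, the prices are as follows.

| Case | Price |
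|---|---|
| AB estimator, any class | at least $cn^{3/2}$ |
| $\rho_{\rm nor}$ | $(c_*+o(1))\log n$ if $m=2$; bounded if $m\ge3$ |
| $\rho_{\rm sym}$ | $\asymp1+(\log n)/m$ |
| $\rho_{\rm iid}$ | at most $C(1+\sqrt{n\log n}/m)$ |
| $\rho_{\rm ind}$ | $(4+o(1))\log n$ |

To check these, note that $v\asymp n^{-2}$. We have $\ell_*\sim\log n$ for $m=2$ and $\ell_*\le\log3$ for $m\ge3$. Also $\ell_j\le\log2$ for $j\le m$, $\ell_j\asymp\log n$ for $j>m$, and $\ell_n\sim2\log n$.

In $\Gamma$, the maximum is at most $C(1+(\log n)/m)$. The summand with index $j<m$ is at most $Cj^{-3/2}\sqrt{\log2j}$. For $j\ge m$, use $H_j\le n$ and $\Delta_{j+1}\le C\sqrt{(\log n)/n}$.

The Appendix also shows that
$$\rho_{\rm iid}\ge(2-o(1))\log(\sqrt n/m)\qquad\text{if }m=o(\sqrt n). \tag{10}$$
Hence symmetry cannot be dropped from Theorem 4. Allowing skewness raises the number of precise objects required from order $\log n$ to at least order $\sqrt n$.

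## 5. Discussion

How far can the WLS method be improved? Its price can grow as a power of the range of the error bars. The smallest possible price is at most logarithmic in that range, and it is often bounded. The logarithms that remain cannot be removed by any method, including likelihood and Bayesian methods.

For normal scatter, criterion (6) is as easy to compute as REML. Its analysis uses only the canonical form (A2) below. The design-specific bound (A6) therefore also holds for a coefficient in a full-rank multiple regression with at least one residual degree of freedom and any known positive definite error covariance. One again divides the restricted likelihood by $\Omega(t)^{1+\delta}$.

Several limits should be kept in mind. The price is a worst case over designs, and the lower bounds use points of high leverage. The unspecified constants have not been optimized, so we do not claim a gain for any particular data set. For skewed i.i.d. scatter we have not found the order of the price for every list of error bars, and a factor $\sqrt{\log n}$ remains in the threshold of subsection 4.2. Errors in $x$, and error bars that depend on the offsets, are outside model (1).

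## Appendix A. Proofs

**Preliminary Facts.** If $\sum a_i=0$, the Cauchy–Schwarz inequality gives $A_2a_1^2\le\sum_{i\ge2}a_i^2V_i$. Hence $va_1^2\le N(a)$. Since also $v\le2V_2$,
$$S(a)\le3N(a)/v,\qquad \Omega(t)\le(1+3t/v)\,\Omega(0). \tag{A1}$$

Choose a matrix $U$ whose columns form an orthonormal basis of the vectors orthogonal to $\mathbf 1$ and $x$, with
$$U^T{\rm diag}(V)\,U={\rm diag}(\lambda_1\le\dots\le\lambda_{n-2}).$$
Eigenvalue interlacing gives $V_j\le\lambda_j\le V_{j+2}$. Let $W=U^TY$ and $\kappa=U^T{\rm diag}(V)\,a(\infty)$, where $a(\infty)$ is the ordinary least squares vector. Put $\gamma_j=\kappa_j^2/\lambda_j$.

Every unbiased $a$ equals $a(\infty)$ plus a combination of the columns of $U$. Minimizing in (2) gives
$$\hat\beta_t=\hat\beta_\infty-\sum_j\frac{\kappa_jW_j}{\lambda_j+t},\qquad \Omega(t)=\Omega(0)+tS(a(\infty))+\sum_j\frac{\gamma_jt}{\lambda_j+t}, \tag{A2}$$
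$$N(a(t))=\Omega(0)+\sum_j\frac{\gamma_jt^2}{(\lambda_j+t)^2},\qquad S(a(t))=S(a(\infty))+\sum_j\frac{\kappa_j^2}{(\lambda_j+t)^2}. \tag{A3}$$
In particular, $\Omega$ is positive, concave, increasing and unbounded.

Under normal scatter, the $Z_j=W_j/\sqrt{\lambda_j+\tau}$ are independent standard normals, and they are independent of $\hat\beta_\tau$. If $\hat t$ depends only on the $W_j^2$, cross terms vanish by sign symmetry. Thus
$$E(\hat\beta_{\hat t}-\beta)^2=\Omega(\tau)+\sum_j\frac{\gamma_j\lambda_j}{\lambda_j+\tau}\,E\Big[\Big(\frac{\hat t-\tau}{\lambda_j+\hat t}\Big)^2Z_j^2\Big]. \tag{A4}$$
This is the decomposition of Kackar & Harville (1984), in coordinates like those of Rukhin (2014).

Finally, $\sum_{2\le i<n}V_i^{-1}\ge1/(2A_2)$. So the vector $f=(h,0,\dots,0)\in\mathbb R^{n-1}$ satisfies
$$\min_c\sum_{i<n}(f_i-c)^2/V_i\ge h^2/(2v). \tag{A5}$$

**Proof of Theorem 1.** Take $\tau=0$ and $x=(1,0,\dots,0,z)$ with $z\ge3$, and put $t_0=V_n/z^2$. By (A5), $\Omega(0)\le2v$. Taking $c=0$ in (2) gives $\Omega(t_0)\ge V_n/(2z^2)$. The weighted mean $\bar x$ is at most $1+z/3\le2z/3$. Therefore
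$$a_n(t_0)=\frac{\Omega(t_0)(z-\bar x)}{V_n+t_0}\ge\frac1{12z},\qquad N(a(t_0))\ge\frac{t_0}{144}.$$
Suppose $P(\hat t\ge t_0)\ge p$. Then $E[Z_j^2;\hat t\ge t_0]\ge c_p$ for every $j$. By (A3) and (A4), the price is at least $c_pt_0/v$.

For (a), take $z=n^{1/4}$. The sum $\sum R_i^2=\sum\lambda_jZ_j^2$ has mean at least $\sum V_i-2V_n$ and standard deviation at least $c_M\sqrt n\,V_n$. Each $\lambda_j$ is at most $V_n$. By the Berry–Esseen theorem, the sum exceeds $\sum V_i+\sqrt n\,V_n$ with probability at least $c_M$ for large $n$. On that event $\hat t\ge V_n/\sqrt n=t_0$.

For (b), take $z=3$. The only column of $U$ is $(3,-2,-1)^T/\sqrt{14}$, so $1/14\le\lambda_1\le1$. The AB estimate is $(W_1^2-1-2\eta)_+/3$, and the other three equal $(W_1^2-\lambda_1)_+$. All exceed $t_0=1/9$ when $W_1^2\ge4$, an event of probability at least $c$. Since $v\le2\eta$, the result follows. ∎

**A Lemma for the Lower Bounds.** The lemma says that a price must be paid whenever scatter can imitate a highly significant slope.

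**Lemma.** *Consider a sequence of problems. In each, choose a scatter distribution in the class, with variance $\tau$, a vector $f\in\mathbb R^{n-1}$, and a random pair $(\zeta,\xi)$ independent of $(\epsilon,e_n)$. Suppose the law of $\xi$ is the same throughout, and that:*

*(i) $G=\min_c\sum_{i<n}(f_i-c)^2/V_i\to\infty$;*

*(ii) $V_1+\tau+f_1^2+E\zeta^2=o(V_n)$;*

*(iii) given some event of probability $p$ determined by $e_1,\dots,e_{n-1}$, the law of $(e_i+\epsilon_i)_{i<n}$ is within $o(1)$ in total variation of the law of $(\zeta+\xi f_i+\epsilon_i)_{i<n}$.*

*Then every estimator has price at least $(2\mu-o(1))\,p\log G$, where $\mu=E[\xi^2;|\xi|\le1]$.*

*Proof.* We may assume that the price is at most $2\log G$. Fix a small $\delta>0$ and put $\theta=(1-\delta)\sqrt{2\log G}$. Use the design $x_i=f_i$ for $i<n$ and $x_n=f_1+\theta\sqrt{V_n}$. Then $\Omega(0)\le1/G$. The estimator $(Y_n-Y_1)/(x_n-x_1)$ shows that $\Omega(\tau)\le(1+o(1))/\theta^2$.

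Fix values of $\zeta$ and $\xi$, and consider the model with intercept $\zeta$, slope $\xi$ and no scatter. By Chebyshev's inequality,
$$P(|\hat\beta-\xi|>\delta)\le p_0:=\frac{2\log G}{\delta^2G}.$$
Now shift the mean of $Y_n$ by at most $(\theta+1)\sqrt{V_n}$. By the Neyman–Pearson lemma, the probability becomes at most $\Phi(\Phi^{-1}(p_0)+\theta+1)=o(1)$, where $\Phi$ is the standard normal distribution function.

Let $Q$ be the law of the data $Y_i=\zeta+\xi f_i+\epsilon_i$ for $i<n$ and $Y_n=e_n+\epsilon_n$. Given $(\zeta,\xi,e_n)$, this is the preceding model with the shift $e_n-\zeta-\xi x_n$. By (ii), the probability that $|\xi|\le1$ and this shift exceeds the allowed size is $o(1)$. Hence
$$E_Q\min(\hat\beta^2,1)\ge\mu-2\delta-o(1).$$
By (iii), the risk at $\alpha=\beta=0$ under the chosen scatter is at least $p(\mu-2\delta-o(1))$. Divide by $\Omega(\tau)$ and let $\delta\to0$. ∎

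**Proof of the Lower Bounds in Theorems 2–4 and of (10).** The $\chi^2$ divergence of the law of $e_i+\epsilon_i$ from that of $\epsilon_i$ is $E\exp(e_ie_i'/V_i)-1$, where $e_i'$ is an independent copy of $e_i$. This is at most $\tau^2/V_i^2$ if $e_i^2\le V_i$ always, or if $e_i$ is normal and $\tau\le V_i/2$. In either case, if $\tau=o(D_m)$, the offsets of objects $m,\dots,n-1$ can be deleted at a cost $o(1)$ in total variation.

In the first three constructions we take $f=(h,0,\dots,0)$ and use (A5). Unless stated otherwise, $\zeta=0$. Condition (ii) holds because $V_1\le v$ and $A_m,D_m\le V_n$.

*Theorem 2.* Let $\ell_*\to\infty$, and take normal scatter with $\tau=(D_2+A_3)/\ell_*$. Let $s$ attain the maximum that defines $c_*$.

If $D_2\ge A_3$, put $h^2=s\tau$ and $\xi=e_1/h$, and delete the offsets $2,\dots,n-1$.

If $D_2<A_3$, put $h^2=2s\tau$, $\zeta=e_2$ and $\xi=(e_1-e_2)/h$. Replacing $e_3,\dots,e_{n-1}$ by $e_2$ costs a Kullback–Leibler divergence of at most
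$$\sum_{i\ge3}\frac{E(e_i-e_2)^2}{2V_i}=\frac{\tau}{A_3}=o(1).$$
In both cases $p=1$ and $\log G\ge(1-o(1))\ell_*$. Also $\xi\sim N(0,1/s)$, so $2\mu=c_*$.

*Theorem 3.* Let $\ell_n\to\infty$ and $h^2=\tau=V_n/\ell_n$. Take $e_1=\pm h$ and $\xi=e_1/h$. Let each other offset be symmetric with variance $\tau$, but nonzero with probability only $1/(n\ell_n)$. Then $p=\mu=1$ and $\log G\ge(1-o(1))\ell_n$.

*The lower bound of Theorem 4.* Let $\ell_m\to\infty$, where $m$ may vary, and put $h^2=D_m/\ell_m$. Let each $e_i$ equal $\pm h$ with probability $1/(2m)$ each, and $0$ otherwise. Condition on $e_1\ne0$ and $e_2=\dots=e_{m-1}=0$. This has probability $p\ge1/(3m)$. Delete the offsets $m,\dots,n-1$ and take $\xi=\pm1$. The lemma gives $\rho_{\rm sym}\ge\ell_m/(2m)$ whenever $\ell_m$ exceeds an absolute constant.

In all three theorems, the case of bounded logarithms is covered by $\rho\ge1$.

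*Relation (10).* Put $R=\sqrt n/m\to\infty$, $h^2=1/R$ and $\pi=1/(m\log R)$. Let $e_i=h(J_i-\pi)$, where the $J_i$ are independent Bernoulli variables with mean $\pi$. Condition on $J_1=\dots=J_m=0$, so that $p\to1$.

Since $\tau\le\pi h^2=o(n^{-1/2})$, the offsets $m+1,\dots,n-1$ can be deleted. The lemma applies with $\xi=1$, $f_i=-\pi h$ for $i\le m$, and $f_i=0$ otherwise. Here $G\sim n\pi^2h^2=R/\log^2R$, which gives (10). ∎

**Proof of the Upper Bound in Theorem 2.** Let
$$D=\Big(\sum_j\lambda_j^{-2}\Big)^{-1/2},\qquad \ell=\log\{\Omega(D)/\Omega(0)\}.$$
We shall prove
$$E(\hat\beta_{\hat t}-\beta)^2\le\{(1+7\delta)c_*\ell+C_\delta\}\,\Omega(\tau). \tag{A6}$$

We first check that this suffices. Interlacing gives $D\le D_3$. Next, some nonzero combination of $Y_1$, $Y_2$ and the inverse-variance mean of $Y_3,\dots,Y_n$ is free of $\alpha$ and $\beta$. Its coefficients have the form $(p_1,p_2,-p_1-p_2)$, so its ratio $N/S$ is at most $V_2+2A_3$. Hence $D\le\lambda_1\le V_2+2A_3$.

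Together these give
$$D\le\min(D_3,V_2)+2A_3\le2(D_2+A_3).$$
By (A1), $\ell\le\ell_*+\log6$.

*Maximal inequalities.* The restricted likelihood is the likelihood of $W$ (Harville 1974). Put
$$u_i(t)=\frac{\tau-t}{\lambda_i+t},\qquad \psi(u)=u-\log(1+u),\qquad \Psi(t)=\sum_i\psi(u_i(t)).$$
Twice the log likelihood ratio of $t$ to $\tau$ is
$$\mathcal L(t)=\sum_i\{\log(1+u_i)-u_iZ_i^2\}=\sum_iu_i(1-Z_i^2)-\Psi(t).$$
Write $\mathcal L_{-j}$ for the same sum without its $j$th term, and $|u|$ for the Euclidean norm of $u$. By the definition of $\hat t$,
$$\mathcal L(\hat t)\ge2(1+\delta)\log\{\Omega(\hat t)/\Omega(\tau)\}. \tag{A7}$$

If $t$ lies between $\tau$ and $t'$, the ratios $u_i(t)/u_i(t')$ lie in $[0,1]$ and are monotone in $i$. Summation by parts therefore gives
$$\sum_i u_i(t)(1-Z_i^2)\le M(t').$$
Here $M(t')\ge0$ is the largest partial sum of the terms $u_i(t')(1-Z_i^2)$, taken forward if $t'>\tau$ and backward if $t'<\tau$. For $0<\theta\le1$, Doob's inequality gives
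$$P(M(t')\ge z)\le\exp\Big\{-\frac{\theta z}2+\frac12\sum_i\psi(\theta u_i(t'))\Big\}.$$

Cut the range of $t$ at the points where $\Psi$ is an integer. On each piece, apply this inequality at the end farther from $\tau$. For $t>\tau$ we have $u_i<0$, so $\psi(\theta u_i)\le\theta^2\psi(u_i)$. The $k$th piece then contributes at most $\exp\{-\theta(z-1)/2-\theta(1-\theta)k/2\}$. Thus
$$P\Big(\sup_{t\ge\tau}\mathcal L(t)\ge z\Big)\le C_\theta e^{-\theta z/2}\qquad(\theta<1). \tag{A8}$$
For $t\le\tau$, take $\theta=1$ and use $\Psi\le|u|^2/2$ to count the pieces. For $R\ge1$,
$$P\Big(\sup_{t\le\tau,\ |u(t)|\le R}\mathcal L(t)\ge z\Big)\le CR^2e^{-z/2}. \tag{A9}$$
The same bound holds for each $\mathcal L_{-j}$.

*Overestimates.* For $k\ge0$, let $O_k$ be the event that $\hat t>\tau$ and $2^k\le\Omega(\hat t)/\Omega(\tau)<2^{k+1}$. By (A7), (A8) and Hölder's inequality,
$$E[Z_j^2;O_k]\le C_\theta P(O_k)^\theta\le C_\theta2^{-k(1+\delta)\theta^2}.$$
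Define $s_k$ by $\Omega(s_k)=2^{k+1}\Omega(\tau)$. On $O_k$, the coefficient of $Z_j^2$ in (A4) is at most $\gamma_js_k/(\lambda_j+s_k)$. By (A2), these coefficients sum to at most $2^{k+1}\Omega(\tau)$. Choose $\theta<1$ with $(1+\delta)\theta^2>1$ and sum over $k$. Overestimates contribute at most $C_\delta\Omega(\tau)$.

*The size of an underestimate.* From now on we work on the event $\hat t<\tau$. Since $\lambda_i\ge D$, we have $\lambda_i+t\le\lambda_i(1+t/D)$. Hence $|u(t)|\ge(\tau-t)/(D+t)$. Concavity of $\Omega$ then gives, for $t<\tau$,
$$\frac{\Omega(\tau)}{\Omega(t)}\le\frac{\Omega(\tau+D)}{\Omega(t+D)}\cdot\frac{\Omega(t+D)}{\Omega(t)}\le(1+|u(t)|)\min\{e^\ell,\ 1+D/t\}. \tag{A10}$$

Consider the set of $t<\tau$ with $R\le|u(t)|\le2R$, for large $R$. If it is nonempty, let $t'$ be its smallest point. By Kolmogorov's inequality and (A9), outside an event of probability $CR^{-1/8}$ we have
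$$M(t')\le R^{3/2}/8,\qquad Z_1^2\ge R^{-1/4},\qquad \mathcal L_{-1}\le6\log R\ \text{ on the set}.$$

There are two cases for a point $t$ of the set. If the largest coordinate $u_1(t)$ is at most $\sqrt R$, then $\psi(u)\ge u^2/\{2(1+u)\}$ gives $\Psi(t)\ge R^{3/2}/4$. Otherwise,
$$\mathcal L(t)\le-R^{1/4}+\log(1+2R)+6\log R.$$
In both cases $\mathcal L(t)\le-R^{1/4}/2$.

By (A7) and (A10), $\hat t$ cannot then lie in the set if $R\ge C(1+\ell)^4$. Summing over dyadic multiples of such an $R$ gives
$$P(\hat t<\tau,\ |u(\hat t)|\ge R)\le CR^{-1/8}.$$
Put $\Lambda_j=\log(1+|u(\hat t)|)+\mathcal L_{-j}(\hat t)_+$. Using (A9) once more, $P(\hat t<\tau,\ \Lambda_j>8\log R)\le CR^{-1/8}$ for the same $R$. Consequently
$$E[\Lambda_j;\hat t<\tau]\le C\log(2+\ell). \tag{A11}$$

*The cost of an underestimate.* Write $u_j=u_j(\hat t)$ and $X_j=\lambda_ju_j^2Z_j^2/\tau$. By (A2) and (A4), underestimates contribute at most $\Omega(\tau)\max_jE[X_j;\hat t<\tau]$. Note that
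$$X_j\le u_jZ_j^2\le Q_j:=\tau Z_j^2/\lambda_j .$$
If $\tau\le\lambda_j$, the expectation is at most 1. Suppose that $\tau>\lambda_j$. Separating the $j$th term in (A7) and using (A10),
$$u_jZ_j^2\le4\Lambda_j+2(1+\delta)\min\{\ell,\ \log(1+D/\hat t)\}.$$
If $\hat t\ge\delta\lambda_j$ or $2\Lambda_j>\delta\ell$, the right side is at most $C_\delta(1+\Lambda_j)$. In the remaining case,
$$Q_j\le\frac{1+\delta}{1-\delta}\,u_jZ_j^2\le\frac{2(1+\delta)(1+2\delta)}{1-\delta}\,\ell\le2(1+6\delta)\ell .$$
The definition of $c_*$ gives $E[Q_j;Q_j\le z]\le c_*z/2$. With (A11), this yields
$$E[X_j;\hat t<\tau]\le(1+6\delta)c_*\ell+C_\delta\log(2+\ell),$$
and (A6) follows. ∎

**Proof of the Upper Bound in Theorem 3.** By (A1), (A3) and $N\le V_nS$, both $N$ and $S$ change by a factor of at most $3V_n/v$ along the path. Hence $K\le\log_2(3V_n/v)$ and $\theta^2\le2\ell_n+C\log(2+\ell_n)$.

After step $k^*$, the error is at most $|T_{k^*}-\beta|+\theta\sqrt{N_{k^*}}$. After each later step $k$, it is at most the larger of the previous error and the distance from $\beta$ to the $k$th interval. That distance is at most
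$$|a^{(k)T}e|+\big(|a^{(k)T}\epsilon|-\theta\sqrt{N_k}\big)_+ .$$
A standard normal $Z$ satisfies $E(|Z|-\theta)_+^2\le e^{-\theta^2/2}$. By (7), the risk is therefore at most
$$(\sqrt2+\theta)^2\,\Omega(\tau)+2\sum_{k>k^*}\big(\tau S_k+N_ke^{-\theta^2/2}\big)\le\{(\sqrt2+\theta)^2+6\}\,\Omega(\tau).\qquad∎$$

**Proof of the Upper Bounds in Theorems 4 and 5.**

*The list of fits.* After Step 1 of subsection 3.2, we have $S_{k+1}\le S_k/2$ and $\sum_{j\le k}N_j\le4N_k$. By (7), $\min_k(N_k+tS_k)\le2\Omega(t)$ for every $t$. Let $k^*$ now denote a minimizer for $t=\tau$.

At $t=t_k$, every $N_j+tS_j$ is at least $N_{k+1}$. Together with (A1) and $N\le V_nS$, this gives
$$N_{k+1}\le2\Omega(t_k)\le2(1+3t_k/v)\Omega(0),\qquad v/3\le t_k\le V_n/2,\qquad t_{k+1}\ge2t_k. \tag{A12}$$

*Two exceptional events.* Fix $k<K$ and write $t=t_k$, $g=g_k$ and $\|y\|_\omega^2=\sum\omega_iy_i^2$.

Let $F_k$ be the event that $|a^{(j)T}e|>\sqrt{N_{k+1}}$ for $j=k$ or $k+1$, or that $\|e\|_\omega^2>t\sum\omega_i$ for some listed $\omega$. It depends only on $e$. Markov's inequality, and Doob's inequality for the running means of the $e_i^2$, give $P(F_k)\le4\tau/t$.

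For the measurement errors we use Lemma 1 of Laurent & Massart (2000). For $p_i\ge0$ and independent standard normals $Z_i$, it gives
$$P\Big(\Big|\sum p_i(Z_i^2-1)\Big|>2\sqrt{z\textstyle\sum p_i^2}+2z\max p_i\Big)\le2e^{-z}.$$
Let $\Xi_\omega$ be the squared $\omega$-norm of the $\omega$-orthogonal projection of $\epsilon$ on the span of $\mathbf 1$, $x$ and $e$. Given $e$, it is a sum of at most three squares of centered normals, each with variance at most $\max_i\omega_iV_i$.

Apply these facts with $4z$ in place of $z$, and sum over the list. Outside an event $F_k'$ of probability at most $Ce^{-4g}$, we have
$$\Xi_\omega+\Big|\sum_i\omega_i(\epsilon_i^2-V_i)\Big|\le32B$$
for every listed pair, and $|a^{(j)T}\epsilon|\le\sqrt{8gN_{k+1}}$ for $j=k,k+1$. So, outside $F_k'$, every $y$ in the span of $\mathbf 1$, $x$ and $e$ satisfies
$$\tfrac12\|y\|_\omega^2-64B\le\sum_i\omega_i\{(y_i+\epsilon_i)^2-V_i\}\le2\|y\|_\omega^2+32B. \tag{A13}$$
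Taking $y=e$ shows that $\beta\in I_k$ outside $F_k\cup F_k'$.

*Choosing too noisy a fit.* If $\hat k=k+1>k^*$, then $\beta\notin I_j$ for some $j\ge k$. Split $T_{k+1}-\beta$ into its parts due to $e$ and to $\epsilon$. For the second part, use independence on $F_j$ and the Cauchy–Schwarz inequality on $F_j'$. Summing over $k$ gives
$$E[(T_{\hat k}-\beta)^2;\hat k>k^*]\le2\tau\sum_{k>k^*}S_k+C\sum_{j\ge k^*}N_{j+1}\big(\tau/t_j+e^{-2g_j}\big).$$
This is at most $C\Omega(\tau)$, by $N_{j+1}/t_j=S_j$ and (A12).

*Trusting a precise fit.* Let $E_k$ be the event that $I_k$ contains a point within $2r_k$ of $\beta$. Suppose $\hat k<k^*$, and take $b\in I_{\hat k}\cap\dots\cap I_{K-1}$. Let $j$ be the first index in $[\hat k,k^*)$ with $|b-\beta|\le2r_j$, or $j=k^*$ if there is none.

If $j>\hat k$, then $|b-\beta|$ exceeds both $2r_{\hat k}$ and $2r_{j-1}$, while $|T_j-b|\le r_{j-1}$. Therefore
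$$|T_{\hat k}-\beta|\le\tfrac32|b-\beta|\le3|T_j-\beta|.$$
So whenever $\hat k\le k^*$,
$$(T_{\hat k}-\beta)^2\le9(T_{k^*}-\beta)^2+9\sum_{k<k^*}(T_k-\beta)^2\,1_{E_k}. \tag{A14}$$

Fix $k<k^*$ and write $a=a^{(k)}$. On $E_k$ we have $|T_k-\beta|\le3r_k$. Thus $E_k\cap F_k'$ contributes at most $CN_{k+1}$ to the expectation.

On $E_k\setminus F_k'$ we have $|a^Te|\le4r_k$. Take $b\in I_k$ within $2r_k$ of $\beta$. By (9) and (A13),
$$\min_c\|e-c-(b-\beta)x\|_\omega^2\le196B.$$
By (2) and (A12),
$$(b-\beta)^2\min_c\|x-c\|_\omega^2\le\frac{4r_k^2}{\Omega(t)}\max_i\omega_i(t+V_i)\le128B.$$
Hence the following event holds, and it depends only on $e$:
$$\mathcal H=\Big\{\min_c\|e-c\|_\omega^2\le648B\ \text{ for every listed pair}\Big\}.$$

Since $E(a^T\epsilon)^2\le N_{k+1}$ and $\sum_{k<k^*}N_{k+1}\le8\Omega(\tau)$, the price is at most $C\mathcal A$ for any $\mathcal A\ge1$ such that, for all $k$,
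$$E\big[\min\{(a^Te)^2,\ gN_{k+1}\};\ \mathcal H\big]\le C\mathcal A\,N_{k+1}. \tag{A15}$$

*Symmetric scatter.* We prove (A15) with $\mathcal A=1+\max_{m\ge3}\ell_m/m$. Let $m_0$ be the number of $V_i$ below $t$. By (A12), $m_0<n$. We have
$$4d\ge m_0+t^2/D_{m_0+1}^2 .$$
With $m=\max(m_0+1,3)$, it follows that $m\le3+4d$ and $t\le2\sqrt d\,D_m$. Thus
$$g\le1+\ell_m+\log(1+2\sqrt d)\le C\mathcal A(1+d).$$
This proves (A15) when $d\le1$, so assume $d>1$.

Use the weights (8). We have $\sum q_i=1$ and $\sum q_i/w_i=1+N_k/N_{k+1}\le2$. Therefore $d\le\sum\omega_i\le2d$ and $\omega_i(t+V_i)\le t$, and
$$\sum\omega_i^2V_i^2\le t^2\sum(w_i^2+dq_i/w_i)\le3dt^2.$$
Hence $B\le C\mathcal A\,td$.

Write $e_i=\sigma_i|e_i|$, with independent fair signs $\sigma_i$. By Chebyshev's inequality, the event $|\sum\omega_i\sigma_i|>\frac12\sum\omega_i$ has probability at most $4/d$. It contributes at most $4gN_{k+1}/d\le C\mathcal AN_{k+1}$ to (A15).

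Otherwise each sign carries at least a quarter of the total weight. Then $\|c\mathbf 1\|_\omega\le2\|e-c\|_\omega$, and so $\|e\|_\omega\le3\|e-c\|_\omega$ for every $c$. In this case $\mathcal H$ implies the event $\mathcal H'=\{\|e\|_\omega^2\le s\}$, where $s=C\mathcal A\,td$. Since $\mathcal H'$ does not depend on the signs,
$$E[(a^Te)^2;\mathcal H']=S_k\sum_iq_iE[e_i^2;\mathcal H']. \tag{A16}$$

The indices with $\omega_i\ge dq_i$ contribute at most $s/d$ to this sum. Every other index $i$ has $\omega_i=w_i$. Fix such an $i$, put $\omega_j'=\min(\omega_i,\omega_j)$, and let $\mathcal H''=\{\|e\|^2_{\omega'}\le s\}$. This event contains $\mathcal H'$.

If $e_i^2>e_j^2$, exchanging $e_i$ and $e_j$ cannot increase $\|e\|_{\omega'}$. Exchangeability therefore gives $E[e_i^2;\mathcal H'']\le E[e_j^2;\mathcal H'']$ for every $j$. Multiply by $\omega_j'$ and sum over $j$. Since $\omega_j'\ge\omega_i\omega_j$,
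$$E[e_i^2;\mathcal H']\le\frac{s}{\sum_j\omega_j'}\le\frac{s}{w_id}.$$
So (A16) is at most $3S_ks/d\le C\mathcal AN_{k+1}$. This completes Theorem 4.

*Scatter of any shape.* We prove (A15) with $\mathcal A=\Gamma$. Let $\bar e_m$ and $s_m^2$ be the sample mean and the unbiased sample variance of $e_1,\dots,e_m$. Put $z_m=g+\log m$. On $\mathcal H$, for all $m\ge2$,
$$s_m^2\le b_m:=C\big\{t+V_m\sqrt{z_m/m}+(t+V_m)z_m/m\big\}.$$

Let $y^*=\max_my_m\ge1$. For $j>m_0$ we have $t\le V_j$, so $z_j/j\le y_j$. If $m_0\ge2$, then $z_{m_0}\le(m_0+1)y_{m_0+1}$, so $b_{m_0}\le Cy^*t$. Hence, for every $m\ge2$,
$$\min_{j\ge m}b_j\le C(y^*t+\Delta_m). \tag{A17}$$

Expand $a$ in the orthonormal Helmert basis. With $\bar a_m$ denoting the mean of $a_1,\dots,a_m$,
$$a^Te=\sum_{m\ge2}h_m\zeta_m,\qquad h_m=\sqrt{\tfrac{m-1}{m}}\,(a_m-\bar a_{m-1}),\qquad \zeta_m=\sqrt{\tfrac{m}{m-1}}\,(e_m-\bar e_m),$$
and $\sum h_m^2=S_k$.

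Let $\mathcal F_m$ be generated by the unordered values $e_1,\dots,e_m$ and by $e_{m+1},\dots,e_n$. Exchangeability gives the classical reverse-martingale identities
$$E(\zeta_m\mid\mathcal F_m)=0,\qquad E(\zeta_m^2\mid\mathcal F_m)=s_m^2,\qquad E(s_m^2\mid\mathcal F_j)=s_j^2\quad(j\ge m).$$
The event $\mathcal H_m=\{s_j^2\le b_j\text{ for all }j\ge m\}$ belongs to $\mathcal F_m$ and contains $\mathcal H$. The variables $\zeta_m1_{\mathcal H_m}$ are therefore orthogonal. For every $j\ge m$,
$$E[s_m^2;\mathcal H_m]\le E[s_m^2;s_j^2\le b_j]=E[s_j^2;s_j^2\le b_j]\le b_j.$$
By (A17),
$$E[(a^Te)^2;\mathcal H]\le\sum_mh_m^2E[s_m^2;\mathcal H_m]\le Cy^*N_{k+1}+C\sum_mh_m^2\Delta_m .$$

Finally, $\sum_{i\le m}a_i=-\sum_{i>m}a_i$, so the Cauchy–Schwarz inequality gives $\bar a_m^2\le N_kH_m/m^2$. Also $h_m^2\le2a_m^2+2\bar a_{m-1}^2$ and $\Delta_m\le2y^*V_m$. Thus $\sum h_m^2\Delta_m\le C\Gamma N_k$. This proves (A15) and Theorem 5. ∎

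## References

Akritas, M. G., & Bershady, M. A. 1996, ApJ, 470, 706

Armstrong, T. B., Kline, P., & Sun, L. 2025, Adapting to Misspecification, Econometrica (arXiv:2305.14265)

Brown, L. D., & Low, M. G. 1996, Ann. Statist., 24, 2524

Chen, J., Gu, J., & Kwon, S. 2025, arXiv:2503.19095

Compton, S., & Schramm, T. 2026, arXiv:2608.18402

DerSimonian, R., & Laird, N. 1986, Controlled Clin. Trials, 7, 177

Fay, R. E., & Herriot, R. A. 1979, J. Amer. Statist. Assoc., 74, 269

Goldenshluger, A., & Nemirovski, A. 1997, Math. Methods Statist., 6, 135

Harville, D. A. 1974, Biometrika, 61, 383

Kackar, R. N., & Harville, D. A. 1984, J. Amer. Statist. Assoc., 79, 853

Kariya, T., & Kurata, H. 2004, Generalized Least Squares (Chichester: Wiley)

Kelly, B. C. 2007, ApJ, 665, 1489

Laurent, B., & Massart, P. 2000, Ann. Statist., 28, 1302

Lepski, O. V. 1990, Theory Probab. Appl., 35, 454

Li, H., & Lahiri, P. 2010, J. Multivariate Anal., 101, 882

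Paule, R. C., & Mandel, J. 1982, J. Res. Natl. Bur. Stand., 87, 377

Prasad, N. G. N., & Rao, J. N. K. 1990, J. Amer. Statist. Assoc., 85, 163

Rukhin, A. L. 2014, Bernoulli, 20, 1979

Tremaine, S., et al. 2002, ApJ, 574, 740

Tsybakov, A. B. 1998, Ann. Statist., 26, 2420
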